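# Minimax Dynamic and Interval Regret for Every Delay Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization against a moving comparator when the subgradient of round $t$ arrives $d_t$ rounds late, possibly out of order or never. Let $J_t=\{t,\dots,t+d_t\}$, and let $\Lambda=1+P/D$, where $P$ bounds the path length of the comparator and $D$ is the diameter of the domain. We prove that, for every individual delay sequence, the minimax dynamic regret is within numerical constants of

$$GD\,\max_{\mu\ge0,\ \mu(\{1,\dots,T\})\le\Lambda}\ \sum_{t=1}^T\min\Bigl\{1,\sqrt{\mu(J_t)}\Bigr\}.$$

Here $\mu$ ranges over measures on the $T$ rounds and $G$ bounds the subgradients. One deterministic algorithm attains this value with no logarithmic factor and without being told the delays, $P$, $T$, or $G$. The value can be polynomially smaller than the known bounds in terms of the total delay, and its exponent of $\Lambda$ can be any number in $(0,1/2]$. The same algorithm satisfies the corresponding bound on every interval after a logarithmic term is added to $\Lambda$. This term is necessary already for constant delays.

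## 1 Introduction

A learner in a changing environment must rely on recent observations, and delayed feedback withholds exactly those observations. Delays are also often uneven, so that most feedback is prompt while some takes very long. Existing guarantees against a moving comparator summarize the delays by their maximum or their sum. This paper determines the optimal regret for each delay sequence separately and attains it with one algorithm.

Let $\mathcal X$ be a compact convex set of Euclidean diameter $D>0$. In round $t$ the learner plays $x_t\in\mathcal X$ and incurs a convex loss $f_t(x_t)$. A subgradient $g_t\in\partial f_t(x_t)$ with $\|g_t\|\le G$ arrives at the end of round $t+d_t$. We call $J_t=\{t,\dots,t+d_t\}$ the *window* of round $t$. For an interval of rounds $I=[a,b]$ and comparators $u_a,\dots,u_b\in\mathcal X$, put

$$R_I(u)=\sum_{t\in I}\bigl(f_t(x_t)-f_t(u_t)\bigr),\qquad P_I=\sum_{t=a+1}^b\|u_t-u_{t-1}\|,\qquad \Lambda_I=1+\frac{P_I}D.$$

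The dynamic regret is the case $I=[T]=\{1,\dots,T\}$.

Without delays, the optimal dynamic regret has order $GD\sqrt{T\Lambda}$ (Zhang et al., 2018). For arbitrary delays, Wan et al. (2024) obtain order $GD\sqrt{(1+d_{\max})T\Lambda}$. Qiu et al. (2026) replace $d_{\max}T$ by the total delay $d_{\rm tot}$, up to logarithmic factors, and Jacobsen et al. (2026) extend that bound to intervals. Such bounds are tight for the worst sequence with a given maximum or total delay. They leave open what can be achieved on the sequence that actually occurs, and whether achieving it requires knowing that sequence or the path length.

The answer is expressed through

$$\Gamma_I(\Lambda)=\max_{\mu(I)\le\Lambda}\ \sum_{t\in I}\varphi\bigl(\mu(J_t)\bigr),\qquad \varphi(v)=\min\{1,\sqrt v\},\qquad \gamma_I=\Gamma_I(1),\tag{1.1}$$

where the maximum is over nonnegative measures supported on $I$.

**Contributions.**

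- *The minimax value.* For every domain, delay sequence, and path-length budget, the minimax dynamic regret is $\Theta(GD\,\Gamma_{[T]}(\Lambda))$ with numerical constants (Theorem 6.1). The lower bound allows the learner to know all delays and the budget in advance.
- *Adaptation on all intervals.* Algorithm 1 is told neither the delays, nor the path length, nor the horizon. On every interval $I=[a,b]$ its regret is
$$O\Bigl(GD\,\Gamma_I\bigl(\Lambda_I+\log_2(\gamma_{[b]}/\gamma_I)\bigr)\Bigr)\tag{1.2}$$
(Theorem 5.1). The logarithm is at most $\log_2b$, and it vanishes for $I=[T]$. Theorem 5.3 also removes $G$ from the inputs.
- *The cost of interval guarantees.* Theorem 6.2 gives, for every delay sequence, a trade-off between regret on the whole horizon and regret on subintervals. For constant delays it matches the logarithm in (1.2).

The improvement over earlier bounds is polynomial. Proposition 6.3 considers an evenly spread sequence in which a fraction of about $x^{-\alpha}$ of the delays exceed $x$, where $0<\alpha<1$. The total-delay bound has order at least $T^{1-\alpha/2}\sqrt\Lambda$ on this sequence. The minimax value, in units of $GD$, has order $\sqrt{T\Lambda}$ for $\alpha>1/2$ and $T^{1-\alpha}\Lambda^\alpha$ for $\alpha<1/2$.

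The regret against a fixed comparator does not determine the dynamic regret. Consider a constant delay $\sqrt T$, the sequence above with $\alpha=1/4$, and a single batch of $T^{3/4}$ rounds with no delay elsewhere. All three have static minimax regret of order $T^{3/4}$. At $\Lambda=\sqrt T$ their minimax regrets have orders $T$, $T^{7/8}$, and $T^{3/4}$, respectively.

**Technical novelty.** Delay hurts because the learner moves while a subgradient is missing. The usual analysis charges the length of that movement. We keep a guess for each missing subgradient and train it by AdaGrad, using the learner's own steps as losses. Summation by parts shows that the cost of the delay equals the regret of this guess. Each window is therefore charged only the square root of the sum of the squared steps inside it. These squared steps form the measure $\mu$ in (1.1).

To follow a moving comparator, we run this method at scales $n=1,2,4,\dots$ and restart it according to an observable test. Between restarts, its regret on any subinterval is $O(nGD\Lambda_I)$. Each failed test certifies that the block just completed has $\gamma_B\ge n$. The number of such restarts is thus controlled by $\Gamma$, although the algorithm never computes $\Gamma$.

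The scales must then be combined. Because $\Gamma_{[T]}(\Lambda)$ can be nearly constant in $\Lambda$, even an overhead of $\gamma_{[T]}\log\log\Lambda$ would be too large. We arrange the scales in a chain, in which each corrects the next slower one by a capped amount. The cap is managed so that scale $n$ adds only $O(nGD)$ to the loss on any interval, including the rounds whose feedback never arrives. These costs form a geometric series.

**Table 1.** Closest guarantees, in units of $GD$ and up to constants. The set $S$ of skipped rounds is arbitrary.

| Result | Comparator and scope | Regret |
|---|---|---|
| Ryabchenko et al. (2026) | fixed, horizon | $\sqrt T+\lvert S\rvert+\sqrt{\sum_{t\notin S}d_t}$ |
| Wan et al. (2024) | moving, horizon | $\sqrt{(1+d_{\max})T\Lambda}$ |
| Qiu et al. (2026) | moving, horizon | $\sqrt{(T+d_{\rm tot})\Lambda}$, up to logarithms |
| Jacobsen et al. (2026) | moving, intervals | leading term $\sqrt{(\lvert I\rvert+d^I_{\rm tot})\Lambda_I}$, and a term in the largest earlier delay |
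| **Algorithm 1** | moving, intervals | $\Gamma_I(\Lambda_I+\log_2(\gamma_{[b]}/\gamma_I))$ |
| Minimax value for each sequence | moving, horizon | $\Gamma_{[T]}(\Lambda)$ |

## 2 Related Work

**Delays with a fixed comparator.** Weinberger and Ordentlich (2002) settle constant delays. Quanrud and Khashabi (2015) and Joulani et al. (2016) obtain bounds in terms of the total delay, and the latter split the regret into an undelayed term and a drift term. Thune et al. (2019) and Zimmert and Seldin (2020) improve such bounds for bandits by skipping rounds, and Ryabchenko et al. (2026) do so for convex losses. For experts and bandits, Masoudian et al. (2022) match the skipping bound when the delays are nonincreasing. Appendix D shows that the dynamic analogue of the skipping bound is polynomially loose for general sequences.

**Delays with a moving comparator.** Wan et al. (2024) prove a worst-case lower bound matching their rate, and they replace the maximal delay by the average delay when feedback arrives in order. Qiu et al. (2026) and Jacobsen et al. (2026) reduce delays to movement costs proportional to the number of missing subgradients. The first of these two papers also covers unbounded domains, which we do not treat.

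**Guesses and adaptive stepsizes.** Flaspohler et al. (2021) treat missing feedback through optimistic hints. Esposito et al. (2026) feed a hint to the learner and correct it when the feedback arrives. Our update has this form, but each hint is revised in every round and responds to the learner's movement. The hints use AdaGrad (Duchi et al., 2011), whose regret bound can be read as a pathwise martingale inequality (Rakhlin and Sridharan, 2017). Aggarwal (2026a) charges the square-root energy of restarted AdaGrad separately on each block, which lowers the exponent of $\Lambda$ under heavy-tailed noise. We apply that accounting to overlapping windows.

**Dynamic and interval regret without delays.** Path-length bounds go back to Zinkevich (2003), strong adaptivity to Daniely et al. (2015), and Cutkosky (2020) obtains both together. Chains of two-way combiners that lose almost nothing to one input appear in Kapralov and Panigrahy (2011), Daniely and Mansour (2019), and Zhang et al. (2022). Doubling a mixing weight after an observed gain is the phased aggression of Even-Dar et al. (2008). Our chain uses both ideas, with phases determined by the restart test. For noisy undelayed gradients, Aggarwal (2026b) also adds a logarithm to $\Lambda_I$ and proves a lower bound for it by a change of measure. Theorem 6.2 is an argument of that type.

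## 3 Problem Setup

The delays take values in $\{0,1,\dots\}\cup\{\infty\}$. At the end of round $\tau$ the learner receives the pairs $(t,g_t)$ with $t+d_t=\tau$, and it has no other information about the delays. We assume that the Euclidean projection $\Pi_{\mathcal X}$ is available. Our upper bounds hold for every realized sequence, so they allow losses and delays to be chosen adaptively.

For fixed $d=(d_1,\dots,d_T)$, $G>0$, and $P\ge0$, define

$$\mathfrak R(d,P)=\inf_{\mathcal A}\ \sup_{f_1,\dots,f_T}\ \sup_{u:\,P_{[T]}\le P}\ \mathbb E\,R_{[T]}(u).$$

The learner $\mathcal A$ may be randomized and may depend on $d$, $P$, $T$, and $G$. The losses are convex, fixed in advance, and have subgradients bounded by $G$ as above.

The function $\varphi$ is nondecreasing and subadditive, and $\varphi(cv)\le\sqrt c\,\varphi(v)$ for $c\ge1$. Appendix A derives the following properties of (1.1).

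**Lemma 3.1 (Properties of $\Gamma$).** *Let $I$ be a finite nonempty interval and $\Lambda>0$.*

*(a) $\Gamma_I(\Lambda)$ is nondecreasing in $\Lambda$ and in $I$, and $\Gamma_I(c\Lambda)\le\sqrt c\,\Gamma_I(\Lambda)$ for $c\ge1$.*

*(b) $\min\{|I|,\sqrt{|I|\Lambda}\}\le\Gamma_I(\Lambda)\le|I|$.*

*(c) Every measure $\mu$ supported on $I$ satisfies $\sum_{t\in I}\sqrt{\mu(J_t)}\le\gamma_I\sqrt{\mu(I)}$.*

*(d) Disjoint subintervals $B_1,\dots,B_k$ of $I$ satisfy $\sum_j\gamma_{B_j}\le\Gamma_I(k)$ and $\sum_j\gamma_{B_j}^2\le\gamma_I^2$.*

By convexity, $R_I(u)\le\sum_{t\in I}\langle g_t,x_t-u_t\rangle$, and all upper bounds are proved for this linear sum. When describing and analyzing Algorithm 1, we divide points by $D$ and subgradients by $G$, so that $G=D=1$.

## 4 Algorithm

The basic routine is called a *tracker*. It has a closed convex domain $\mathcal K$ of diameter at most $1$, an integer scale $n\ge1$, a first round $s$, and an arbitrary first point $p_s\in\mathcal K$. It receives vectors $g_t$ of norm at most $1$ with the delays $d_t$, and it ignores feedback from rounds before $s$. Let

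$$A_\tau=\{t\ge s:\tau\in J_t\},\qquad O_\tau=\{t\ge s:t+d_t=\tau\}.$$

Thus $A_\tau$ contains the rounds pending during round $\tau$, including $\tau$ itself, and $O_\tau\subseteq A_\tau$ contains those that arrive at its end.

Write $\Delta_\tau=p_{\tau+1}-p_\tau$ for the steps of the tracker, and let $\mathbb B$ be the unit ball. For $t\ge s$ and $\tau\in J_t$, define the guesses $h_{t,\tau}$ by

$$r_{t,\tau}=\varphi\Bigl(\sum_{j=t}^\tau\|\Delta_j\|^2\Bigr),\qquad h_{t,t}=h_{t,t+1}=0,\qquad h_{t,\tau+2}=\Pi_{\mathbb B}\Bigl(h_{t,\tau}-\frac{2\Delta_\tau}{r_{t,\tau}}\Bigr).\tag{4.1}$$

We set $r_{t,t-1}=0$ and read $0/0$ as $0$. The working value of $g_t$ is $m_{t,\tau}=h_{t,\tau}$ for $\tau\in J_t$, and it becomes $m_{t,t+d_t+1}=g_t$ on arrival. At the end of round $\tau$, the tracker steps against the change in its working values:

$$c_\tau=\sum_{t\in A_\tau}(m_{t,\tau+1}-m_{t,\tau}),\qquad p_{\tau+1}=\Pi_{\mathcal K}\Bigl(p_\tau-\frac{c_\tau}{10n}\Bigr).\tag{4.2}$$

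The guess $h_{t,\tau+1}$ depends only on steps up to $\Delta_{\tau-1}$, so (4.2) is explicit. This is the reason for the lag of two in (4.1).

The tracker then updates a cumulative-sum statistic (Page, 1954), starting from $Y_{s-1}=0$:

$$\delta_\tau=\sum_{t\in A_\tau}(r_{t,\tau}-r_{t,\tau-1}),\qquad Y_\tau=\max\bigl\{0,\ Y_{\tau-1}+\delta_\tau-n\|\Delta_\tau\|^2\bigr\}.\tag{4.3}$$

It raises an *alarm* at the end of round $\tau$ if $|A_\tau|\ge n$ or $Y_\tau\ge n$.

The full algorithm has one *level* for each $n\in\{1,2,4,\dots\}$. Level $n$ starts in round $n$ and divides time into consecutive *blocks*. In each block it runs two fresh trackers of scale $n$, which share the sets $A_\tau$ and $O_\tau$. The first proposes a point $p_t\in\mathcal X$, and the second chooses a weight $v_t\in[0,1]$. The only state carried between blocks is an integer $q\ge0$, which defines the *cap* $2^{-q}$, and a count $k$ of alarms.

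> **Algorithm 1 (Chain of restarted trackers).** Input: $\mathcal X$, $D$, $G$, and a point $x_0\in\mathcal X$.
>
> Each level starts with $q=k=0$, and each block starts with $U=0$. Set $y_t^{(n)}=x_0$ whenever $n>t$. In round $t=1,2,\dots$:
>
> 1. For the levels $n\le t$, in decreasing order, use the variables of level $n$ to set
> $$y_t^{(n)}=y_t^{(2n)}+2^{-q}v_t\bigl(p_t-y_t^{(2n)}\bigr).$$
> 2. Play $x_t=y_t^{(1)}$ and receive the arriving feedback.
> 3. At each level $n\le t$, for every $i\in O_t$, give $g_i$ to the first tracker and $z_i=\langle g_i,p_i-y_i^{(2n)}\rangle$ to the second. Update both trackers, and set $U\leftarrow\max\{0,\ U-\sum_{i\in O_t}z_i\}$.
> 4. At each level $n\le t$, test whether the block ends.
>    - *Alarm block.* If either tracker raises an alarm, end the block. Set $k\leftarrow k+1$, and then $q\leftarrow\min\{q+1,\lceil2\log_2(k+1)\rceil\}$.
>    - *Gain block.* Otherwise, if $q\ge1$ and $U\ge68n$, end the block and set $q\leftarrow q-1$.

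Every $y_t^{(n)}$ is a convex combination of points of $\mathcal X$, so $x_t\in\mathcal X$ and $|z_t|\le1$. Round $t$ uses $O(\log(t+1))$ projections onto $\mathcal X$ and $O(\log(t+1))$ vector operations per pending round. All levels use the one subgradient taken at $x_t$.

## 5 Upper Bounds

**Theorem 5.1 (Regret on every interval).** *For every delay sequence, every interval $I=[a,b]$, and every comparator sequence, Algorithm 1 satisfies*

$$R_I(u)\le2600\,GD\ \Gamma_I\Bigl(\Lambda_I+\log_2\frac{\gamma_{[b]}}{\gamma_I}\Bigr).\tag{5.1}$$

*In particular, $R_{[T]}(u)\le2600\,GD\,\Gamma_{[T]}(\Lambda_{[T]})$ for all $T$ simultaneously.*

The proof is in Section 5.3. We have not optimized the constant. The next corollary, proved in Appendix A, shows that (5.1) contains the total-delay and skipping bounds, with no dependence on delays from before the interval.

**Corollary 5.2 (Total delay and skipping).** *For every $S\subseteq I=[a,b]$, Algorithm 1 satisfies*

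$$R_I(u)\le2600\,GD\Biggl(|S|+\sqrt{(\Lambda_I+\log_2b)\sum_{t\in I\setminus S}\bigl(1+2\min\{d_t,b-t\}\bigr)}\Biggr).$$

**Theorem 5.3 (Unknown gradient bound).** *A deterministic algorithm given only $\mathcal X$, $D$, and $x_0$ satisfies (5.1) with the right side multiplied by $9$.*

Appendix C proves Theorem 5.3.

### 5.1 One tracker

The first lemma is the AdaGrad bound (Duchi et al., 2011) for the two interleaved sequences in (4.1). Its proof is in Appendix B.

**Lemma 5.4 (Regret of a guess).** *For every interval $[\alpha,\beta]\subseteq J_t$ on which the tracker runs and every $g\in\mathbb B$,*

$$\sum_{\tau=\alpha}^\beta\langle h_{t,\tau}-g,\Delta_\tau\rangle\le4r_{t,\beta}+\sum_{\tau=\alpha}^\beta\|\Delta_\tau\|^2.$$

**Lemma 5.5 (Regret or certificate).** *Consider a tracker of scale $n$ that starts in round $s$ and raises no alarm before round $b$.*

*(a) We have $|A_\tau|\le n$ for $s\le\tau\le b$. For every $a\in[s,b]$ and all $u_a,\dots,u_b\in\mathcal K$ with path length $P$,*

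$$\sum_{t=a}^b\langle g_t,p_t-u_t\rangle\le n(18+12P).$$

*(b) If the tracker raises an alarm in round $b$, then $\gamma_{[s,b]}\ge n$.*

The sum in part (a) includes rounds whose feedback has not arrived.

**Proof.** Unrolling (4.3) gives

$$Y_b=\max_{s\le a\le b+1}\ \sum_{\tau=a}^b\bigl(\delta_\tau-n\|\Delta_\tau\|^2\bigr).\tag{5.2}$$

For a given $a$, write $E=\sum_{\tau=a}^b\|\Delta_\tau\|^2$. Let $\mathcal T$ be the set of rounds $t\ge s$ whose windows meet $[a,b]$, and put $[\alpha_t,\beta_t]=J_t\cap[a,b]$. Exchanging the order of summation gives

$$\sum_{\tau=a}^b\delta_\tau=\sum_{t\in\mathcal T}\bigl(r_{t,\beta_t}-r_{t,\alpha_t-1}\bigr).\tag{5.3}$$

*Proof of part (a).* We have $|A_s|=1$, and $|A_\tau|$ grows by at most one per round. The absence of an earlier alarm therefore gives $|A_\tau|\le n$ for $\tau\le b$.

Subadditivity of $\varphi$ gives $\delta_b\le n\|\Delta_b\|$, so $\delta_b-n\|\Delta_b\|^2\le n/4$. Since $Y_{b-1}<n$, it follows that $Y_b\le5n/4$. The number $r_{t,\alpha_t-1}$ is zero for $t\ge a$. The remaining rounds of $\mathcal T$ lie in $A_a$, and for them it is at most $1$. Hence (5.2) and (5.3) yield

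$$\sum_{t\in\mathcal T}r_{t,\beta_t}\le\tfrac94n+nE.\tag{5.4}$$

The optimality condition of the projection in (4.2) gives

$$\langle c_\tau,p_{\tau+1}-u_\tau\rangle\le5n\bigl(\|p_\tau-u_\tau\|^2-\|p_{\tau+1}-u_\tau\|^2-\|\Delta_\tau\|^2\bigr).$$

As in Zinkevich (2003), the diameter bound gives $\|p_\tau-u_\tau\|^2-\|p_\tau-u_{\tau-1}\|^2\le2\|u_\tau-u_{\tau-1}\|$. Summing over $\tau$,

$$\sum_{\tau=a}^b\langle c_\tau,p_{\tau+1}-u_\tau\rangle\le5n+10nP-5nE.\tag{5.5}$$

The left side of (5.5) equals $\sum_{t\in\mathcal T}V_t$, where

$$V_t=\sum_{\tau=\alpha_t}^{\beta_t}\langle m_{t,\tau+1}-m_{t,\tau},\,p_{\tau+1}-u_\tau\rangle.$$

Fix $t\in\mathcal T$ and drop the index from $\alpha_t$ and $\beta_t$. Let $M_\tau=m_{t,\tau}-g_t$, so that $\|M_\tau\|\le2$. Summation by parts gives

$$-\langle M_\alpha,p_\alpha-u_\alpha\rangle=V_t+\sum_{\tau=\alpha}^\beta\langle M_\tau,\Delta_\tau\rangle-\sum_{\tau=\alpha+1}^\beta\langle M_\tau,u_\tau-u_{\tau-1}\rangle-\langle M_{\beta+1},p_{\beta+1}-u_\beta\rangle.\tag{5.6}$$

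We sum (5.6) over $t\in\mathcal T$, using that each $\tau\in[a,b]$ lies in at most $n$ of the windows.

- If $t\ge a$, then $\alpha=t$ and $M_t=-g_t$, so the left side is $\langle g_t,p_t-u_t\rangle$. For each of the at most $n$ rounds $t<a$, it is at least $-2$.
- By Lemma 5.4 and (5.4), the sums involving $\Delta_\tau$ total at most $4(\frac94n+nE)+nE=9n+5nE$.
- The comparator movements contribute at most $2nP$.
- The last term vanishes if $t+d_t\le b$. The other rounds lie in $A_b$ and contribute at most $2n$.

Together with (5.5), these bounds give

$$\sum_{t=a}^b\langle g_t,p_t-u_t\rangle\le2n+(5n+10nP-5nE)+(9n+5nE)+2nP+2n=n(18+12P).$$

*Proof of part (b).* If $|A_b|\ge n$, a unit mass at $b$ shows that $\gamma_{[s,b]}\ge n$. Otherwise $Y_b\ge n$. Choose $a\le b$ attaining the maximum in (5.2), and let $\mu$ put mass $\|\Delta_\tau\|^2$ on each $\tau\in[a,b]$. By (5.3), subadditivity of $\varphi$, and Lemma 3.1(c),

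$$n+nE\le\sum_{\tau=a}^b\delta_\tau\le\sum_{t\in\mathcal T}\varphi\bigl(\mu(J_t)\bigr)\le\gamma_{[s,b]}\sqrt E.$$

Thus $E>0$ and $\gamma_{[s,b]}\ge n(1+E)/\sqrt E\ge2n$. ∎

### 5.2 One level

A block ends no later than the first alarm of either tracker, so Lemma 5.5(a) applies to both trackers on all of its subintervals. Let $[a',b']$ be such a subinterval. The symmetric difference of $[a',b']$ and $\bigcup_{\tau=a'}^{b'}O_\tau$ is contained in $A_{a'}\cup A_{b'}$. Therefore

$$\Bigl|\sum_{t=a'}^{b'}z_t-\sum_{\tau=a'}^{b'}\sum_{t\in O_\tau}z_t\Bigr|\le2n.\tag{5.7}$$

As in (5.2), the value $U_{b'}$ of $U$ after round $b'$ is the maximum of $-\sum_{\tau=a'}^{b'}\sum_{t\in O_\tau}z_t$ over starting rounds $a'$ in the block, with the empty sum allowed.

**Lemma 5.6 (Comparison with the slower level).** *For every level $n$ and every finite interval $I$,*

$$\sum_{t\in I}\bigl\langle g_t,y_t^{(n)}-y_t^{(2n)}\bigr\rangle\le108n.$$

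**Proof.** The summand is zero for $t<n$. In a block with cap $\omega$ it equals $\omega v_tz_t$. Lemma 5.5(a), applied to the second tracker with comparator $0$, bounds its sum over any subinterval of the block by $18n\omega$. At most two blocks meet $I$ without being contained in it, and they contribute at most $36n$.

Now let $B\subseteq I$ be a block with cap $\omega$, and let $\omega'$ be the cap of the next block. If $B$ is the $k$-th alarm block of the level, then $\omega'\le\omega/2+(k+1)^{-2}$. Hence

$$\omega\sum_{t\in B}v_tz_t\le18n\omega\le36n(\omega-\omega')+\frac{36n}{(k+1)^2}.$$

If $B$ is a gain block, then $\omega'=2\omega$ and $U\ge68n$ at its end. By (5.7), the sum of $z_t$ over some suffix of $B$ is at most $-66n$. Apply Lemma 5.5(a) with the comparator that equals $0$ before this suffix and $1$ on it. Its path length is at most $1$, so

$$\omega\sum_{t\in B}v_tz_t\le\omega(30n-66n)=36n(\omega-\omega').$$

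The blocks contained in $I$ are consecutive, so the differences $\omega-\omega'$ telescope to at most $1$. Also $\sum_{k\ge1}(k+1)^{-2}<1$. These blocks therefore contribute at most $72n$. ∎

**Lemma 5.7 (Regret of a level).** *Let $I=[a,b]$, and let $k_I$ be the number of alarm blocks of level $n$ contained in $I$. Then*

$$\sum_{t\in I}\bigl\langle g_t,y_t^{(n)}-u_t\bigr\rangle\le n\Bigl(322+214k_I+214\log_2\bigl(1+\gamma_{[b]}^2/n^2\bigr)+12P_I\Bigr).$$

**Proof.** Let $[a',b']$ be the intersection of $I$ with a block of cap $\omega$. On this intersection,

$$\bigl\langle g_t,y_t^{(n)}-u_t\bigr\rangle=\langle g_t,p_t-u_t\rangle+\omega z_t(v_t-1)-(1-\omega)z_t.$$

By Lemma 5.5(a), the first two terms sum to at most $36n+12nP_{[a',b']}$. The third term vanishes if $\omega=1$. If $\omega<1$, then $U<68n$ before round $b'$, and at most $n$ values arrive in that round. Thus $U_{b'}\le69n$, and (5.7) gives $-\sum_{t=a'}^{b'}z_t\le71n$. Each block meeting $I$ therefore contributes at most $107n+12nP_{[a',b']}$.

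It remains to count the blocks. Let $K$ be the number of alarm blocks completed by round $b$. Lemmas 5.5(b) and 3.1(d) give $Kn^2\le\gamma_{[b]}^2$. Up to round $b$ we have $0\le q\le1+2\log_2(1+K)$. A gain block lowers $q$ by one, and an alarm block raises it by at most one. Hence $I$ contains at most $k_I+1+2\log_2(1+K)$ gain blocks.

Including the two boundary blocks, at most $2k_I+3+2\log_2(1+K)$ blocks meet $I$. The rounds $t<n$, which belong to no block, contribute at most $n$. Adding the contributions proves the lemma. ∎

### 5.3 Proof of Theorem 5.1

Let $H=\Lambda_I+\log_2(\gamma_{[b]}/\gamma_I)\ge1$. If $|I|\le H$, then $\Gamma_I(H)=|I|$ by Lemma 3.1(b), and this bounds the regret. Otherwise the same lemma gives $\Gamma_I(H)>H$, so there is a level $n$ with

$$\Gamma_I(H)/H<n\le2\Gamma_I(H)/H.$$

We first show that $k_I<H$ at this level. If $k_I\ge H$, then Lemmas 5.5(b), 3.1(d), and 3.1(a) give the contradiction

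$$k_In\le\Gamma_I(k_I)\le\frac{k_I}H\,\Gamma_I(H)<k_In.$$

Next, $n>\gamma_I/H$ and $\log_2(\gamma_{[b]}/\gamma_I)\le H-1$, so

$$\log_2\bigl(1+\gamma_{[b]}^2/n^2\bigr)\le1+2\log_2H+2(H-1)\le4H-1.$$

Also $P_I\le H-1$. Now write

$$x_t-u_t=\bigl(y_t^{(n)}-u_t\bigr)+\sum_{n'<n}\bigl(y_t^{(n')}-y_t^{(2n')}\bigr),$$

where $n'$ ranges over the levels below $n$. Their scales sum to $n-1$. Lemmas 5.6 and 5.7 therefore give

$$\sum_{t\in I}\langle g_t,x_t-u_t\rangle\le n\bigl(430+214H+214(4H-1)+12(H-1)\bigr)\le1286\,nH\le2572\,\Gamma_I(H).$$

Restoring the factor $GD$ proves (5.1). ∎

## 6 Lower Bounds

**Theorem 6.1 (Minimax dynamic regret).** *For every compact convex domain of diameter $D>0$, every delay sequence, and every $P\ge0$, with $\Lambda=1+P/D$,*

$$\frac1{20}\,GD\,\Gamma_{[T]}(\Lambda)\le\mathfrak R(d,P)\le2600\,GD\,\Gamma_{[T]}(\Lambda).$$

*The lower bound also holds for the regret on any prescribed interval $I$, with $\Gamma_I$ in place of $\Gamma_{[T]}$.*

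The next theorem shows that a learner that is good on the whole horizon can be forced to pay more on subintervals.

**Theorem 6.2 (Cost of interval guarantees).** *Fix a delay sequence. Suppose that a learner has expected regret at most $GD\rho$ on $[T]$, for every loss sequence and every fixed comparator. Let $I_1,\dots,I_M\subseteq[T]$ be disjoint intervals, and let $L>0$ satisfy*

$$\sum_{j=1}^M\Gamma_{I_j}(L)\ge6e^{4L}\rho.$$

*Then for some $j$, some loss sequence, and some fixed comparator, the expected regret on $I_j$ is at least $GD\,\Gamma_{I_j}(L)/3$.*

Both theorems use one construction. To cover every domain, we use a coordinate along a diameter, as in Aggarwal (2026a). Choose $x^+,x^-\in\mathcal X$ at distance $D$ and put

$$w(x)=\langle x^--x^+,x-x^+\rangle/D^2.$$

Then $w(x^+)=0$ and $w(x^-)=1$. The Cauchy–Schwarz inequality, applied to $x-x^+$ and to $x-x^-$, gives $0\le w\le1$ on $\mathcal X$.

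Take disjoint intervals $I_j$, nonzero measures $\mu_j$ supported on $I_j$, and signs $\theta_j\in\{\pm1\}$. For $\tau\in I_j$, draw independent Gaussian variables $\xi_\tau$ with mean $\theta_j\mu_j(\{\tau\})$ and variance $\mu_j(\{\tau\})$. For $t\in I_j$ set

$$\varepsilon_t=\operatorname{sgn}\Bigl(\sum_{\tau\in J_t\cap I_j}\xi_\tau\Bigr),\qquad f_t(x)=GD\,\varepsilon_t\,w(x),$$

with $\operatorname{sgn}(0)=0$. All other losses are zero. These losses are linear, and their gradients have norm at most $G$.

Let $\Phi$ be the standard normal distribution function and $c=2\Phi(1)-1\in(0.68,0.69)$. Then $\mathbb E\varepsilon_t=\theta_j\eta_t$, where

$$\eta_t=2\Phi\bigl(\sqrt{\mu_j(J_t)}\bigr)-1\ge c\,\varphi\bigl(\mu_j(J_t)\bigr).\tag{6.1}$$

The inequality holds because $2\Phi-1$ is increasing and concave on $[0,\infty)$ and vanishes at $0$.

The feedback available before round $t$ comes from windows that end before $t$. It is therefore a function of $(\xi_\tau)_{\tau<t}$, whereas $\varepsilon_t$ is a function of $(\xi_\tau)_{\tau\ge t}$. For fixed signs, $x_t$ and $\varepsilon_t$ are thus independent. Define

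$$W_j=\sum_{t\in I_j}\eta_t>0,\qquad F_j=\frac1{W_j}\sum_{t\in I_j}\eta_t\,w(x_t)\in[0,1].$$

On $I_j$ we use the comparator $x^+$ if $\theta_j=1$ and $x^-$ if $\theta_j=-1$. Then

$$\mathbb E_\theta R_{I_j}=\begin{cases}GD\,W_j\,\mathbb E_\theta F_j,&\theta_j=1,\\ GD\,W_j\,(1-\mathbb E_\theta F_j),&\theta_j=-1.\end{cases}\tag{6.2}$$

Changing $\theta_j$ from $1$ to $-1$ multiplies the joint law of $\xi$ and the learner's randomness by the density $e^{-2S_j}$, where $S_j=\sum_{\tau\in I_j}\xi_\tau$. With $\ell_j=\mu_j(I_j)$, the variable $S_j$ has law $\mathcal N(\theta_j\ell_j,\ell_j)$. The total variation distance between the two laws and the second moment of this density are consequently

$$\mathrm{TV}=2\Phi\bigl(\sqrt{\ell_j}\bigr)-1,\qquad\mathbb E_{\theta_j=1}\,e^{-4S_j}=e^{4\ell_j}.\tag{6.3}$$

The pair $(\theta,\varepsilon)$ takes finitely many values and is independent of the learner's randomness. Any lower bound on the average regret therefore holds for some fixed losses and comparator.

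**Proof of Theorem 6.1.** The upper bound follows from Theorem 5.1 and the monotonicity of $\Gamma$.

For the lower bound, let $K=\lfloor\Lambda\rfloor\ge\Lambda/2$, and let $\mu$ be a measure of mass exactly $K$ attaining $\Gamma_{[T]}(K)$. Put $\tau_0=0$, $\tau_K=T$, and

$$\tau_j=\min\{\tau:\mu([\tau])\ge j\},\qquad 0<j<K.$$

The nonempty sets $I_j=(\tau_{j-1},\tau_j]$ partition $[T]$, and $\mu(I_j\setminus\{\tau_j\})\le1$. Let $\mu_j$ equal $\mu/2$ on $I_j\setminus\{\tau_j\}$ and put mass $1/2$ on $\tau_j$. Then $\ell_j\le1$.

Let $t\in I_j$. If $\tau_j\in J_t$, then $\mu_j(J_t)\ge1/2$. Otherwise $J_t\subseteq I_j\setminus\{\tau_j\}$, and $\mu_j(J_t)=\mu(J_t)/2$. In both cases $\varphi(\mu_j(J_t))\ge\varphi(\mu(J_t))/\sqrt2$. By (6.1) and Lemma 3.1(a),

$$\sum_jW_j\ge\frac c{\sqrt2}\,\Gamma_{[T]}(K)\ge\frac c2\,\Gamma_{[T]}(\Lambda).$$

Draw the signs independently and uniformly. By (6.3), flipping $\theta_j$ changes $\mathbb E_\theta F_j$ by at most $c$. Averaging (6.2) thus gives regret at least $GD\,W_j(1-c)/2$ on $I_j$. The total is at least

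$$\frac{c(1-c)}4\,GD\,\Gamma_{[T]}(\Lambda)\ge\frac1{20}\,GD\,\Gamma_{[T]}(\Lambda).$$

The comparator has path length at most $(K-1)D\le P$. For a prescribed interval $I$, apply the same construction inside $I$ and use zero losses elsewhere. ∎

**Proof of Theorem 6.2.** Let $\mu_j$ attain $\Gamma_{I_j}(L)$. By (6.1), $W_j\ge\frac23\Gamma_{I_j}(L)$, and hence $\sum_jW_j\ge4e^{4L}\rho$.

Write $\mathbb E_+$ for the expectation when all signs equal $1$. The assumed guarantee against $x^+$ and (6.2) give $\sum_jW_j\mathbb E_+F_j\le\rho$. Some $j$ therefore satisfies $\mathbb E_+F_j\le e^{-4L}/4$.

Flip only this sign, and call the resulting expectation $\mathbb E_-$. By the Cauchy–Schwarz inequality, (6.3), and $F_j^2\le F_j$,

$$\mathbb E_-F_j=\mathbb E_+\bigl[e^{-2S_j}F_j\bigr]\le\sqrt{e^{4L}\,\mathbb E_+F_j}\le\tfrac12.$$

By (6.2), the regret on $I_j$ is at least $GD\,W_j/2\ge GD\,\Gamma_{I_j}(L)/3$. ∎

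We close by evaluating the minimax value in three cases. Appendix D contains the proofs of the remaining statements.

**Proposition 6.3 (Explicit rates).** *Let $T\ge2$ and $1\le\Lambda\le T$.*

*(a) If every delay equals $d_0$, then $\Gamma_{[T]}(\Lambda)=\Theta(\min\{T,\sqrt{(d_0+1)T\Lambda}\})$.*

*(b) Suppose that $[T]$ is split into consecutive batches, and the feedback of each batch arrives at its end. If the sorted batch sizes are $n_1\ge n_2\ge\cdots$ and $\Lambda$ is an integer, then*

$$\Gamma_{[T]}(\Lambda)=\Theta\Bigl(\sum_{k\le\Lambda}n_k+\sqrt{\Lambda\sum_{k>\Lambda}n_k^2}\Bigr).$$

*(c) Let $0<\alpha<1$ and $d_t=\lfloor2^{\nu(t)/\alpha}\rfloor-1$, where $2^{\nu(t)}$ is the largest power of two dividing $t$. Up to constants depending on $\alpha$, the value $\Gamma_{[T]}(\Lambda)$ equals*

$$\sqrt{T\Lambda}\ \text{ for }\alpha>\tfrac12,\qquad\sqrt{T\Lambda}\,\log\frac{2T}\Lambda\ \text{ for }\alpha=\tfrac12,\qquad T^{1-\alpha}\Lambda^\alpha\ \text{ for }\alpha<\tfrac12.$$

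Part (a) shows that Theorem 6.2 matches the logarithm in (5.1). Split $[T]$ into $M$ intervals of equal length at least $d_0+1$. Then $\sum_j\gamma_{I_j}=\Theta(\sqrt M\,\gamma_{[T]})$. For a learner with $\rho=O(\gamma_{[T]})$ and for large $M$, Theorem 6.2 applies with $L=\frac18\ln M-O(1)$. The logarithm in (5.1) is at most $\frac12\log_2M+O(1)$ on these intervals.

**Corollary 6.4 (Sublinear regret).** *Let $N$ be the largest number of windows $J_1,\dots,J_T$ that can be met by a set of at most $\lceil\Lambda\rceil$ rounds in $[T]$. Along any sequence of problems with $T\to\infty$, we have $\mathfrak R(d,P)=o(GDT)$ if and only if $N=o(T)$.*

## 7 Conclusion

The function $\Gamma_{[T]}$ determines the minimax dynamic regret for every delay sequence and every path-length budget. Not knowing the delays, the budget, the horizon, or the gradient bound costs only a numerical factor. On subintervals our bound adds $\log_2(\gamma_{[b]}/\gamma_I)$ to the normalized path length. We have shown that this term is necessary for constant delays, but not that it is the best possible term for every sequence. The algorithm needs time stamps on the feedback and a bounded Euclidean domain. Moving comparators in other geometries or under bandit feedback are not covered.

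## AI Use Statement

An AI model produced this text, including its proofs.

## Appendix A. Proofs of Lemma 3.1 and Corollary 5.2

**Proof of Lemma 3.1.** For (a), enlarging $\Lambda$ or $I$ keeps every measure feasible and adds only nonnegative terms. The scaling bound follows on replacing $\mu$ by $\mu/c$.

For (b), use the uniform measure of mass $\Lambda$ and the bound $\varphi\le1$. For (c), normalize a nonzero $\mu$ to mass $1$ and use that $\varphi(v)=\sqrt v$ on $[0,1]$.

For (d), let $\mu_j$ attain $\gamma_{B_j}$. The measure $\sum_j\mu_j$ has mass at most $k$, which gives the first inequality. With $\kappa_j=\gamma_{B_j}^2/\sum_i\gamma_{B_i}^2$, the measure $\sum_j\kappa_j\mu_j$ has mass at most $1$. Hence $\gamma_I\ge\sum_j\sqrt{\kappa_j}\,\gamma_{B_j}=(\sum_j\gamma_{B_j}^2)^{1/2}$. ∎

**Proof of Corollary 5.2.** Let $\mu$ be supported on $I$ with mass at most $\Lambda$. For $t\in I\setminus S$ with $\mu(J_t)>0$, the function $e_t=\mathbf 1_{J_t}/\sqrt{\mu(J_t)}$ is a unit vector in $L^2(\mu)$. It is orthogonal to all but at most $\min\{d_t,b-t\}$ of the functions $e_{t'}$ with $t'>t$. Therefore

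$$\sum_{t\in I\setminus S}\sqrt{\mu(J_t)}=\Bigl\langle\mathbf 1,\sum_te_t\Bigr\rangle_{L^2(\mu)}\le\sqrt{\Lambda\sum_{t\in I\setminus S}\bigl(1+2\min\{d_t,b-t\}\bigr)}.$$

The rounds in $S$ add at most $|S|$ to (1.1). Since $\gamma_{[b]}\le b$ and $\gamma_I\ge1$, the claim follows from Theorem 5.1. ∎

## Appendix B. Proof of Lemma 5.4

Drop the index $t$. If $r_\tau>0$, nonexpansiveness of the projection in (4.1) gives

$$\langle h_\tau-g,\Delta_\tau\rangle\le\frac{r_\tau}4\bigl(\|h_\tau-g\|^2-\|h_{\tau+2}-g\|^2\bigr)+\frac{\|\Delta_\tau\|^2}{r_\tau}.$$

If $r_\tau=0$, both sides are zero. The sequence $r_\tau$ is nondecreasing, and $\|h_\tau-g\|^2\le4$. By summation by parts, the first term sums to at most $r_\beta$ over the even indices in $[\alpha,\beta]$, and likewise over the odd indices.

If $r_\tau<1$, then $\|\Delta_\tau\|^2=r_\tau^2-r_{\tau-1}^2$, so the second term is at most $2(r_\tau-r_{\tau-1})$. If $r_\tau=1$, it equals $\|\Delta_\tau\|^2$. The second term therefore sums to at most $2r_\beta+\sum_{\tau=\alpha}^\beta\|\Delta_\tau\|^2$. ∎

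## Appendix C. Proof of Theorem 5.3

Let $\hat G_t$ be the smallest element of $\{0\}\cup\{2^j:j\in\mathbb Z\}$ that bounds the norms of all subgradients received before round $t$. An *epoch* is a maximal interval on which $\hat G_t$ is constant. While $\hat G_t=0$, play $x_0$. In every other epoch, run a fresh copy of Algorithm 1 with gradient bound $\hat G_t$ on the rounds of that epoch. Fix $I=[a,b]$, and let $H$ be as in Section 5.3.

Call round $t$ *oversized* if $\|g_t\|>\hat G_t$. Consider the oversized rounds of $I$ with $\|g_t\|\in(2^j,2^{j+1}]$, and let $t^*$ be the last of them. None of their subgradients arrives before round $t^*$, since otherwise $\hat G_{t^*}\ge2^{j+1}$. All their windows thus contain $t^*$, so there are at most $\gamma_I$ of them. Summing over $j$ with $2^j<G$, the oversized rounds contribute at most $4GD\gamma_I$ to the linear regret.

An oversized subgradient cannot arrive before the last round of its own epoch. Replacing it by zero therefore leaves the decisions of that copy unchanged. Let $I'$ be the intersection of $I$ with an epoch of bound $\hat G>0$, and put $\lambda=\log_2(\gamma_I/\gamma_{I'})\ge0$. By Theorem 5.1 and monotonicity, the rounds of $I'$ that are not oversized contribute at most $2600\,\hat GD\,\Gamma_{I'}(H+\lambda)$.

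Split a maximizing measure into parts of mass at most $H$ and $\lambda$. Subadditivity of $\varphi$ and Lemma 3.1(c) give

$$\Gamma_{I'}(H+\lambda)\le\Gamma_{I'}(H)+\sqrt\lambda\,\gamma_{I'}\le\Gamma_I(H)+\sqrt\lambda\,2^{-\lambda}\gamma_I\le2\Gamma_I(H).$$

The positive values of $\hat G$ are distinct powers of two below $2G$, so they sum to less than $4G$. When $\hat G_t=0$, a round that is not oversized has $g_t=0$. The total is at most $(8\cdot2600+4)\,GD\,\Gamma_I(H)$. ∎

## Appendix D. Proofs of Proposition 6.3 and Corollary 6.4

If each round lies in at most $\kappa$ of the windows $(J_t)_{t\in S}$, then the Cauchy–Schwarz inequality gives, for every $\mu$ of mass at most $\Lambda$,

$$\sum_{t\in S}\varphi\bigl(\mu(J_t)\bigr)\le\min\bigl\{|S|,\sqrt{|S|\kappa\Lambda}\bigr\}.\tag{D.1}$$

**Proof of Proposition 6.3(a).** The upper bound is (D.1) with $\kappa=d_0+1$. For the lower bound, take the uniform measure. At least $T/2$ rounds have $|J_t\cap[T]|\ge\frac12\min\{d_0+1,T\}$. Since $\Lambda\ge1$, each contributes at least $\varphi((d_0+1)\Lambda/T)/\sqrt2$.

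**Proof of part (b).** The windows of a batch lie inside it and contain its last round. Hence $\Gamma_{[T]}(\Lambda)$ is the maximum of $\sum_kn_k\varphi(v_k)$ over $v_k\ge0$ with $\sum_kv_k\le\Lambda$. For the upper bound, use $\varphi\le1$ when $k\le\Lambda$ and the Cauchy–Schwarz inequality when $k>\Lambda$.

Unit masses on the largest batches attain the first term. Let $Q=\sum_{k>\Lambda}n_k^2$ and suppose $Q>0$. If $\Lambda n_{\Lambda+1}^2\le Q$, then the choice $v_k=\Lambda n_k^2/Q$ for $k>\Lambda$ attains $\sqrt{\Lambda Q}$. Otherwise $\sqrt{\Lambda Q}<\Lambda n_{\Lambda+1}$, which is at most the first term.

**Proof of part (c).** There are at most $T2^{-j}$ rounds with $\nu(t)=j$, and they are $2^{j+1}$ apart. Each round thus lies in at most $\lceil2^{j/\alpha-j-1}\rceil\le2^{j/\alpha-j}$ of their windows. By (D.1), they contribute at most

$$C_j=T2^{-j}\,\varphi\bigl(2^{j/\alpha}\Lambda/T\bigr).$$

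Conversely, if $2^j\le T/2$, then at least $T2^{-j}/8$ of these rounds lie in $[1,T/2]$, and each satisfies

$$|J_t\cap[T]|\ge\tfrac12\min\{2^{j/\alpha},T\}.\tag{D.2}$$

Under the uniform measure they contribute at least $C_j/(8\sqrt2)$.

Let $j^*=\alpha\log_2(T/\Lambda)$. For $j\le j^*$ we have $C_j=\sqrt{T\Lambda}\,2^{j(1/(2\alpha)-1)}$, and for $j>j^*$ we have $C_j=T2^{-j}$. The ratio of consecutive terms is bounded above and below in terms of $\alpha$, and every $j\le\max\{0,j^*-1\}$ satisfies $2^j\le T/2$. Hence $\Gamma_{[T]}(\Lambda)$ has the order of $\sum_{0\le j\le j^*}C_j$, and this geometric sum gives the three cases. ∎

Inequality (D.2) also justifies the comparisons in Sections 1 and 2. Taking $2^j$ of order $T^\alpha$ gives $\sum_t|J_t\cap[T]|=\Omega(T^{2-\alpha})$, so the total-delay bound is $\Omega(T^{1-\alpha/2}\sqrt\Lambda)$. Next take $2^j$ of order $(T/\Lambda)^{\alpha/(1+\alpha)}$. Any set $S$ either contains or omits half of the rounds in (D.2), so

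$$|S|+\sqrt{\Lambda\sum_{t\notin S}|J_t\cap[T]|}=\Omega\bigl(T^{1/(1+\alpha)}\Lambda^{\alpha/(1+\alpha)}\bigr).$$

For every $\alpha\in(0,1)$, this exceeds the value in part (c) by a positive power of $T/\Lambda$.

**Proof of Corollary 6.4.** Unit masses on the best set of rounds give $N\le\Gamma_{[T]}(\lceil\Lambda\rceil)\le\sqrt2\,\Gamma_{[T]}(\Lambda)$.

Conversely, fix an integer $k\ge1$ and a measure $\mu$ of mass at most $\Lambda$. Mark the rounds at which the cumulative mass first reaches $1/k,2/k,\dots$. At most $k\lceil\Lambda\rceil$ rounds are marked, and every window of mass at least $1/k$ contains one of them. There are therefore at most $kN$ such windows, and

$$\Gamma_{[T]}(\Lambda)\le kN+T/\sqrt k.$$

Since $k$ is arbitrary, $\Gamma_{[T]}(\Lambda)=o(T)$ exactly when $N=o(T)$. Theorem 6.1 completes the proof. ∎
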